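\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dint}{\mathrm{d}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\op}{\mathrm{op}}
\def\BB{\mathbb{B}}
\def\EE{\mathbb{E}}
\def\NN{\mathbb{N}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\VV{\mathbb{V}}
\def\bC{\mathbf{C}}
\def\bP{\mathbf{P}}
\def\bU{\mathbf{U}}
\def\bW{\mathbf{W}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cM{\mathcal{M}}

\begin{document}

\title{\bfseries A short proof of the large deviation principle for projections\\ of $p$-radial distributions on $\ell_p^n$-balls, $p\neq2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
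Kaufmann, Sambale and Th\"ale proved a large deviation principle for the projection of a rescaled $p$-radial distribution on the $\ell_p^n$-ball onto a uniform random subspace of fixed dimension. Here $1\le p<\infty$, $p\ne2$, and the radial mixing variable is assumed to converge in probability to a constant after normalization. Their proof rests on the large deviation principle of Kabluchko and Prochno for projections of product measures. We give a short direct proof that uses no earlier large deviation theorem. Both bounds follow from one Lindeberg-type inequality and the classical density of a corner of a random orthogonal matrix. The proof also covers $0<p<1$ and needs no uniform integrability assumption.\\[2mm]
{\bf Keywords}. Large deviation principle, $\ell_p^n$-ball, Lindeberg replacement, random projection, Stiefel manifold\\
{\bf MSC:} 52A23, 60F10
\end{abstract}

\section{Introduction}

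By Klartag's central limit theorem \cite{Klartag}, most low-dimensional marginals of a high-dimensional isotropic convex body are nearly Gaussian. A typical projection therefore says little about the body, and it is natural to ask what the rare projections look like and how rare they are. For the $\ell_p^n$-balls $\BB_p^n:=\{x\in\RR^n:\|x\|_p\le1\}$, where $\|x\|_p^p:=\sum_{i=1}^n|x_i|^p$, large deviations of random projections were first studied by Gantert, Kim and Ramanan \cite{GKR}. The survey \cite{Prochno} describes the developments since then.

To fix the setting, let $k\le n$ and let $V_{n,k}$ be uniformly distributed on the Stiefel manifold
\[
\VV_{n,k}:=\{V\in\RR^{k\times n}:VV^T=I_k\}.
\]
Thus $V_{n,k}O$ has the same law as $V_{n,k}$ for every orthogonal $n\times n$ matrix $O$. Given a random vector $X^{(n)}$ in $\RR^n$ and a fixed $V\in\VV_{n,k}$, write $\mu_{VX^{(n)}}$ for the law of $VX^{(n)}$. This is a continuous function of $V$ with values in $\cM_1(\RR^k)$, the space of probability measures on $\RR^k$ with the weak topology. Evaluating it at $V_{n,k}$ gives the random measure
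\begin{equation}\label{eq:mun}
\mu_n:=\mu_{V_{n,k}X^{(n)}}.
\end{equation}
We study large deviation principles (LDPs) for $\mu_n$ as $n\to\infty$ with $k$ fixed. LDPs on $\RR^k$ for the projected point are a different problem, treated by Kim and Ramanan \cite{KR}.

Johnston, Kabluchko and Prochno \cite{JKP} proved an LDP for $\mu_n$ when $k=1$ and $X^{(n)}$ is uniform on the cube. Kabluchko and Prochno \cite{KP} treated every fixed $k$, both for symmetric non-Gaussian product measures with all moments (their Theorem D) and for the uniform distribution on $n^{1/p}\BB_p^n$, $1\le p<\infty$, $p\ne2$. Kaufmann, Sambale and Th\"ale \cite{KST} extended the latter result to $p$-radial distributions whose normalized mixing variable converges in probability to a constant. Their theorem is the subject of this note.

Its known proof has two layers. In \cite{KST}, $\mu_n$ is compared with the projection of a product measure by means of negative moment estimates. A weak LDP is then transferred from \cite[Theorem D]{KP} and upgraded to a full one. Most of the work lies in Theorem D, whose proof \cite[Section 6]{KP} has seven steps. It introduces a compact space of point configurations with the vague topology, shows through a study of identically distributed linear forms that this space is homeomorphic to the set of possible limit laws, and proves an LDP for the configurations.

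We replace both layers by one argument in $\cM_1(\RR^k)$. The limit laws $\nu_A$ are indexed by matrices $A$ with $k$ rows, and we use two facts about them. First, keeping only the $m$ longest columns of $A$ moves $\nu_A$ by $O(1/m)$, \emph{uniformly in $A$}. This reduces the upper bound, the lower bound and the compactness of the level sets to statements about $k\times m$ matrices, so no configuration space and no weak LDP are needed. Second, the rate function depends only on $AA^T$, so there is no need to recover the columns of $A$ from $\nu_A$. The matrix $AA^T$ can be read off from the behaviour at infinity of the Fourier transform of $\nu_A$ if $p<2$, and of its Laplace transform if $p>2$. This second step is specific to $\ell_p^n$-balls, and we do not reprove \cite[Theorem D]{KP} in its full generality.

Several ingredients come from earlier work. The comparison with a product measure is the starting point of \cite[Section 5]{KP} and of \cite{KST}, and the corner density is also used in \cite{KP}. For $k=1$, the fourth-order expansion of characteristic functions, the union bound over the largest coordinates and the conditioning on the first coordinates all appear in \cite{JKP}. Exchanging summands for Gaussian ones is Lindeberg's method, and Fourier metrics like the one below are familiar from kinetic theory \cite{GTW}. Finding a Gaussian component at infinity is borrowed from the usual uniqueness proof for the L\'evy--Khintchine formula \cite[Section 8]{Sato}.

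Section \ref{sec:prelim} collects notation and the distributional identities we quote. The theorem is stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, $\vol$ for Lebesgue measure, $\cD(X)$ for the law of $X$, and $[m]:=\{1,\dots,m\}$. The sequence $\mu_n$ satisfies an LDP with speed $n$ and good rate function $I\colon\cM_1(\RR^k)\to[0,\infty]$ if the level sets $\{I\le h\}$, $0\le h<\infty$, are compact and
\[
\limsup_{n\to\infty}\frac1n\log\PP(\mu_n\in F)\le-\inf_F I,\qquad
\liminf_{n\to\infty}\frac1n\log\PP(\mu_n\in G)\ge-\inf_G I
\]
for all closed $F$ and all open $G$. With $\widehat\mu$ the characteristic function of $\mu\in\cM_1(\RR^k)$, put
\[
d(\mu,\nu):=\sup_{t\in\RR^k}\frac{|\widehat\mu(t)-\widehat\nu(t)|}{1+|t|^4}.
\]
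Convergence in this metric is locally uniform convergence of characteristic functions. By L\'evy's continuity theorem, $d$ induces the weak topology.

Let $p\in(0,\infty)$. Denote by $\bU_{n,p}$ the uniform distribution on $\BB_p^n$ and by $\bC_{n,p}$ the cone measure, which is the image of $\bU_{n,p}$ under $x\mapsto x/\|x\|_p$. The $p$-radial distribution associated with a probability measure $\bW_n$ on $[0,\infty)$ is
\[
\bP_{n,p,\bW_n}(\dint x):=\bW_n(\{0\})\,\bC_{n,p}(\dint x)+\psi_n(\|x\|_p)\,\bU_{n,p}(\dint x),
\]
where, for $0\le s<1$,
\[
\psi_n(s):=\frac{(1-s^p)^{-n/p-1}}{p^{n/p}\,\Gamma(n/p+1)}\int_{(0,\infty)}w^{n/p}\exp\Big(-\frac{s^pw}{p(1-s^p)}\Big)\,\bW_n(\dint w).
\]
Throughout, $Z_1,Z_2,\dots$ are independent $p$-generalized Gaussian variables, that is, they have density proportional to $e^{-|x|^p/p}$. They are symmetric, have all moments, and satisfy
\[
\EE|Z_1|^p=1,\qquad \EE Z_1^2=p^{2/p}\,\frac{\Gamma(3/p)}{\Gamma(1/p)}.
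\]
We use $\bP_{n,p,\bW_n}$ only through the representation of Barthe, Gu\'edon, Mendelson and Naor \cite[Theorem 3]{BGMN}.

\begin{proposition}\label{prop:rep}
If $W_n\sim\bW_n$ is independent of $Z^{(n)}:=(Z_1,\dots,Z_n)$, then $Z^{(n)}/(\|Z^{(n)}\|_p^p+W_n)^{1/p}$ has law $\bP_{n,p,\bW_n}$.
\end{proposition}

We also need the density of a corner of a random orthogonal matrix, see \cite[Proposition 7.3]{Eaton} or \cite[Lemma 2.5]{Jiang}.

\begin{proposition}\label{prop:corner}
For $n\ge m+k$, the matrix formed by the first $m$ columns of $V_{n,k}$ has a Lebesgue density that vanishes outside $D_m:=\{B\in\RR^{k\times m}:\|BB^T\|_\op<1\}$ and is proportional to $\det(I_k-BB^T)^{(n-m-k-1)/2}$ on $D_m$.
\end{proposition}

Finally, let $\cA$ be the set of real $k\times\infty$ matrices $A$ with square-summable rows and $\|AA^T\|_\op\le1$. The columns $a_1,a_2,\dots$ of $A\in\cA$ satisfy $\sum_j|a_j|^2=\operatorname{tr}(AA^T)\le k$. Finite matrices are padded with zero columns, so that $\VV_{n,k}$ and $D_m$ are subsets of $\cA$. We set
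\[
H(A):=-\tfrac12\log\det(I_k-AA^T)\in[0,\infty],
\]
which is finite exactly when $\|AA^T\|_\op<1$. For a finite set $J\subset\NN$, let $A_J$ be the matrix with columns $a_j$, $j\in J$. Since $AA^T-A_JA_J^T$ is positive semidefinite, $A_J\in\cA$ and $H(A_J)\le H(A)$.

\section{Main Result}\label{sec:main}

The following statement combines the two scaling regimes of \cite{KST}.

\begin{theorem}\label{thm:main}
Fix $p\in(0,\infty)$, $p\ne2$, and $k\in\NN$. Let $W_n\sim\bW_n$ be non-negative random variables and $\lambda_n$ positive numbers such that
\[
\frac{n+W_n}{\lambda_n}\longrightarrow\theta\quad\text{in probability}
\]
for a constant $\theta\in(0,\infty)$. Let $X^{(n)}=\lambda_n^{1/p}\,Y^{(n)}$ with $Y^{(n)}\sim\bP_{n,p,\bW_n}$. For $A\in\cA$ put
\[
\nu_A:=\cD\Big(\theta^{-1/p}\sum_{j=1}^\infty a_jZ_j+\sigma(I_k-AA^T)^{1/2}N_k\Big),\qquad
\sigma^2:=\Big(\frac p\theta\Big)^{2/p}\frac{\Gamma(3/p)}{\Gamma(1/p)},
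\]
where $N_k$ is a standard Gaussian vector in $\RR^k$ independent of the $Z_j$. Then
\[
I(\nu):=\begin{cases}-\frac12\log\det(I_k-AA^T)&\text{if $\nu=\nu_A$ for some $A\in\cA$ with $\|AA^T\|_\op<1$,}\\ \infty&\text{otherwise}\end{cases}
\]
is well defined, and the random measures $\mu_n$, $n\ge k$, of \eqref{eq:mun} satisfy an LDP on $\cM_1(\RR^k)$ with speed $n$ and good rate function $I$.
\end{theorem}

If $W_n/n\to\alpha\in[0,\infty)$ in probability, the choice $\lambda_n=n$, $\theta=1+\alpha$ gives \cite[Theorem 3.1]{KST}. If $W_n/n^\kappa\to\beta\in(0,\infty)$ in probability for some $\kappa>1$, the choice $\lambda_n=n^\kappa$, $\theta=\beta$ gives \cite[Theorem 3.2]{KST}, without the uniform integrability of $(W_n/n^\kappa)^{-2/p}$ assumed there.

The cone measure ($W_n=0$) and the uniform distribution ($W_n$ exponential with mean $p$) are covered by $\lambda_n=n$, $\theta=1$. Another example from \cite{KST} is the law of the first $n$ coordinates under $\bC_{n+m_n,p}$, for which $W_n$ is gamma distributed with mean $m_n$ and variance $pm_n$. By Chebyshev's inequality, the theorem applies with $\lambda_n=n+m_n$, $\theta=1$ for every sequence of positive integers $m_n$.

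\section{Proofs}\label{sec:proofs}

We work under the assumptions of Theorem \ref{thm:main}. The variables $\xi_j:=\theta^{-1/p}Z_j$ are symmetric with variance $\sigma^2$, so the series defining $\nu_A$ converges almost surely and in $L^2$. If $\varphi$ is the characteristic function of $\xi_1$, then
\begin{equation}\label{eq:cf}
\widehat{\nu_A}(t)=\exp\Big(-\frac{\sigma^2}{2}\Big(|t|^2-\sum_j\langle t,a_j\rangle^2\Big)\Big)\prod_j\varphi(\langle t,a_j\rangle).
\end{equation}
Hence $\nu_A$, like $H(A)$, is unchanged when columns are reordered or zero columns are dropped. For fixed $m$, both $\nu_B$ and $H(B)$ depend continuously on the $k\times m$ matrix $B\in\cA$.

The first lemma is the main estimate.

\begin{lemma}\label{lem:delete}
There is a constant $C=C(p,\theta)$ such that, for all $A\in\cA$ and all finite $J\subset\NN$,
\[
d(\nu_A,\nu_{A_J})\le C\sum_{j\notin J}|a_j|^4.
\]
If $J$ indexes the $m$ longest columns of $A$, with ties broken arbitrarily, then $d(\nu_A,\nu_{A_J})\le Ck^2/m$.
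\end{lemma}

\begin{proof}
Passing from $A$ to $A_J$ in \eqref{eq:cf} amounts to replacing the factor $\varphi(\langle t,a_j\rangle)$ by $e^{-\sigma^2\langle t,a_j\rangle^2/2}$ for each $j\notin J$. The first three moments of $\xi_1$ are those of a centred Gaussian variable with variance $\sigma^2$, so Taylor's formula gives $|\varphi(s)-e^{-\sigma^2s^2/2}|\le Cs^4$ for all $s\in\RR$. Since all factors have modulus at most $1$,
\[
|\widehat{\nu_A}(t)-\widehat{\nu_{A_J}}(t)|\le C\sum_{j\notin J}\langle t,a_j\rangle^4\le C|t|^4\sum_{j\notin J}|a_j|^4.
\]
If $J$ indexes the $m$ longest columns, then $\sum_j|a_j|^2\le k$ forces $|a_j|^2\le k/m$ for $j\notin J$, and the last sum is at most $k^2/m$.
\end{proof}

Next, we show that the radial normalization has no effect in the limit.

\begin{lemma}\label{lem:radial}
We have $\delta_n:=\sup_{V\in\VV_{n,k}}d(\mu_{VX^{(n)}},\nu_V)\to0$ as $n\to\infty$.
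\end{lemma}

\begin{proof}
By Proposition \ref{prop:rep} we may take $X^{(n)}=R_n\xi^{(n)}$, where $\xi^{(n)}:=(\xi_1,\dots,\xi_n)$ and
\[
R_n^{-p}=\frac{\|Z^{(n)}\|_p^p+W_n}{\theta\lambda_n}=\frac{n+W_n}{\theta\lambda_n}\Big(1+\frac{\|Z^{(n)}\|_p^p-n}{n+W_n}\Big).
\]
As $W_n\ge0$, the law of large numbers shows that $R_n\to1$ in probability. For $V\in\VV_{n,k}$ we have $\nu_V=\cD(V\xi^{(n)})$, and $S:=\langle t,V\xi^{(n)}\rangle$ satisfies $\EE S^2=\sigma^2|t|^2$. Thus, for every $\eta>0$,
\[
|\EE e^{iR_nS}-\EE e^{iS}|\le2\,\PP(|R_n-1|>\eta)+\eta\sigma|t|.
\]
It follows that $\limsup_n\delta_n\le\eta\sigma$, and $\eta$ is arbitrary.
\end{proof}

The last lemma shows that $I$ is well defined. It is the only place where $p\ne2$ is used.

\begin{lemma}\label{lem:gauss}
Let $\omega:=1$ if $p>2$ and $\omega:=i$ if $p<2$. For all $A\in\cA$ and $t\in\RR^k$,
\[
\lim_{s\to\infty}\frac1{s^2}\log\int_{\RR^k}e^{\omega s\langle t,x\rangle}\,\nu_A(\dint x)=\frac{\omega^2\sigma^2}{2}\,\langle t,(I_k-AA^T)t\rangle.
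\]
In particular, $\nu_A$ determines $AA^T$.
\end{lemma}

\begin{proof}
We first check that $L(s):=\log\EE e^{\omega s\xi_1}$ is real and finite for $s\in\RR$, and that $L(s)=o(s^2)$ as $|s|\to\infty$. Let $\varepsilon>0$. If $p>2$, the claim follows from
\[
1\le\EE e^{s\xi_1}\le e^{\varepsilon s^2}\,\EE e^{\xi_1^2/(4\varepsilon)}<\infty.
\]
If $p<2$, we use the classical fact that $\xi_1$ is a Gaussian mixture (see, e.g., \cite{ENT}). Indeed, $u\mapsto e^{-\theta u^{p/2}/p}$ is the Laplace transform of a stable law $\rho$ on $(0,\infty)$ \cite[Section XIII.6]{Feller}, whose support is unbounded because this function has infinite slope at $0$. The density of $\xi_1$ is proportional to $\int e^{-yx^2}\rho(\dint y)$. So there are constants $c,c_\varepsilon>0$ with
\[
1\ge\varphi(s)=c\int y^{-1/2}e^{-s^2/(4y)}\,\rho(\dint y)\ge c_\varepsilon e^{-\varepsilon s^2},
\]
where the last step restricts the integral to $y\ge1/(4\varepsilon)$. The claim follows again.

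In both cases $L$ is smooth with $L(0)=L'(0)=0$, so $L(s)/s^2$ is also bounded. By independence,
\[
\log\int_{\RR^k}e^{\omega s\langle t,x\rangle}\,\nu_A(\dint x)=\frac{\omega^2\sigma^2s^2}{2}\,\langle t,(I_k-AA^T)t\rangle+\sum_jL(s\langle t,a_j\rangle).
\]
Here we may pass from finite to infinite sums because the exponentials of the partial sums are bounded in $L^2$. This is trivial for $\omega=i$ and follows from $L(s)=O(s^2)$ for $\omega=1$. After division by $s^2$, the $j$-th term of the series tends to $0$ and is bounded by a constant times $\langle t,a_j\rangle^2$. Dominated convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:gauss}, $I$ is well defined and $I(\nu_A)=H(A)$ for all $A\in\cA$. Abbreviate $V:=V_{n,k}$. For fixed $m$ and large $n$, Proposition \ref{prop:corner} gives
\begin{equation}\label{eq:density}
\PP(V_{[m]}\in U)=c_{n,m}\int_Ue^{-(n-m-k-1)H(B)}\,\dint B,\qquad c_{n,m}=e^{o(n)},
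\end{equation}
for Borel sets $U\subset D_m$. To see the estimate for $c_{n,m}$, put $r=n-m-k-1$. Then $c_{n,m}^{-1/r}$ is the $L^r$-norm of $e^{-H}$ on the bounded open set $D_m$, which tends to $\max e^{-H}=1$.

\medskip\noindent\emph{Compact level sets.}
Consider a sequence $\nu_{A^{(\ell)}}$ with $H(A^{(\ell)})\le h<\infty$. We may order the columns of each $A^{(\ell)}$ by decreasing length. All entries lie in $[-1,1]$, so after passing to a subsequence $A^{(\ell)}$ converges entrywise to a matrix $A$, whose columns are ordered in the same way. For each $m$, continuity gives $A_{[m]}\in\cA$ and $H(A_{[m]})\le h$. Letting $m\to\infty$ shows that $A\in\cA$ and $H(A)\le h$. By Lemma \ref{lem:delete},
\[
\limsup_{\ell\to\infty}d(\nu_{A^{(\ell)}},\nu_A)\le\frac{2Ck^2}m+\lim_{\ell\to\infty}d\big(\nu_{A^{(\ell)}_{[m]}},\nu_{A_{[m]}}\big)=\frac{2Ck^2}m
\]
for every $m$. Hence $\nu_{A^{(\ell)}}\to\nu_A$, and $\{I\le h\}$ is compact.

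\medskip\noindent\emph{Upper bound.}
Let $F$ be closed. We may assume $\inf_FI>0$ and take $0\le h<\inf_FI$. The compact set $\{I\le h\}$ is disjoint from $F$, so their distance exceeds $2\varepsilon$ for some $\varepsilon>0$. Fix $m\ge Ck^2/\varepsilon$ and let $J$ index the $m$ longest columns of $V$. For large $n$, Lemmas \ref{lem:delete} and \ref{lem:radial} give $d(\mu_n,\nu_{V_J})\le\delta_n+\varepsilon\le2\varepsilon$. Thus $\mu_n\in F$ forces $H(V_J)>h$. There are at most $n^m$ possibilities for $J$, and the columns of $V$ are exchangeable. By \eqref{eq:density},
\[
\PP(\mu_n\in F)\le n^m\,\PP\big(H(V_{[m]})>h\big)\le n^m\,c_{n,m}\,\vol(D_m)\,e^{-(n-m-k-1)h}=e^{-nh+o(n)}.
\]
Letting $h\uparrow\inf_FI$ gives the upper bound.

\medskip\noindent\emph{Lower bound.}
Let $G$ be open, let $\nu_A\in G$ and let $H(A)<h<\infty$. Choose $\varepsilon>0$ such that $G$ contains the open ball of radius $3\varepsilon$ around $\nu_A$. By Lemma \ref{lem:delete}, we can fix $m$ so large that the open set
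\[
U:=\{B\in D_m: d(\nu_B,\nu_A)<\varepsilon,\ H(B)<h\}
\]
contains $A_{[m]}$. In particular, $\vol(U)>0$.

The event $E_n:=\{V_{[m]}\in U\}$ is invariant under orthogonal transformations of the last $N:=n-m$ coordinates of $\RR^n$. Given $E_n$, each row $(V_{ij})_{j>m}$ is therefore a rotation invariant vector in $\RR^N$ of length at most $1$. A coordinate of a uniform unit vector in $\RR^N$ has fourth moment $3/(N(N+2))$, so $\EE[V_{ij}^4\mid E_n]\le3/N^2$ for $j>m$. Lemma \ref{lem:delete} and the Cauchy--Schwarz inequality yield
\[
\EE\big[d(\nu_V,\nu_{V_{[m]}})\,\big|\,E_n\big]\le Ck\sum_{i=1}^k\sum_{j=m+1}^n\EE[V_{ij}^4\mid E_n]\le\frac{3Ck^2}{n-m}.
\]
For large $n$, Markov's inequality shows that $d(\nu_V,\nu_{V_{[m]}})\le\varepsilon$ with conditional probability at least $1/2$ given $E_n$. If both events occur and $\delta_n\le\varepsilon$, then $d(\mu_n,\nu_A)<3\varepsilon$. By Lemma \ref{lem:radial} and \eqref{eq:density}, for large $n$,
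\[
\PP(\mu_n\in G)\ge\tfrac12\,\PP(E_n)\ge\tfrac12\,c_{n,m}\,\vol(U)\,e^{-(n-m-k-1)h}=e^{-nh+o(n)}.
\]
Letting $h\downarrow H(A)$ and optimizing over $\nu_A\in G$ gives the lower bound.
\end{proof}

\end{document}
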